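# Optimal Ambiguity Radii for Decision-Dependent Distributionally Robust Optimization under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-dependent distributionally robust optimization (DD-DRO) uses offline data to build, for each decision, a Wasserstein ball meant to contain the distribution that the decision induces. Qu, Jia and You gave a radius that suffices for all these balls to be correct at once. We determine which radii are possible. If a radius function $r$ satisfies two explicit counting conditions, then $7r$ can be attained. If any method attains $r$, then $16r$ satisfies the conditions. This holds for every list of logged decisions, every confidence level of at least $3/4$, and all compact metric spaces of decisions and outcomes. The same conditions characterize the optimality gaps that can be certified, and one of them drops out when the objective is Lipschitz in the decision. A multiscale version gives a characterization for adaptively collected data. For $T$-period pricing with $T\ge3$ and $N$ evenly spread records, the certified gap is of order $(\log N/N)^{1/(T+2)}$, whereas the earlier bound is at best of order $(\log N/N)^{1/(2T)}$.

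## I. Introduction

Wasserstein distributionally robust optimization (DRO) protects a decision against every distribution near a nominal one [2]. Its guarantees rest on the radius. A ball that is too small misses the truth, and a ball that is too large gives a weak certificate. With independent samples from one distribution, the sample size governs the choice. The question is harder when every decision has its own distribution.

### A. Decision-Dependent Uncertainty

We study the problem
$$
J^\star=\min_{x\in\mathcal X}J(x),\qquad J(x)=\mathbb E_{Q(x)}[h(x,\xi)], \tag{DDO}
$$
where $Q$ is unknown. The data are $N$ records $(x_n,\xi_n)$ with $\xi_n\sim Q(x_n)$. We call $x_1,\dots,x_N$ the *design*.

Reformulations for decision-dependent ambiguity sets appear in [3], [4], and guarantees under a regression model appear in [5]. Our starting point is the work of Qu, Jia and You [1], who assume only that $Q$ is $c_2$-Lipschitz in Wasserstein distance. They interpolate the empirical distributions at the distinct logged decisions. Their main theorem gives simultaneous coverage, with probability $1-\beta$, at radius
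$$
r_N=(c_1+c_2)r_{\mathcal D}+(b/c_4)^{1/k},\qquad b=\inf\Big\{t>0:\sum_i \exp(-tN_i)<\beta/c_3\Big\}. \tag{1}
$$
Here $r_{\mathcal D}$ is the covering radius of the design, $N_i$ counts the repetitions of the $i$th distinct decision, $k$ is the dimension of $\xi$, and $c_1,c_3,c_4$ are constants. They deduce an optimality gap of $2c_pr_N$ when $h$ is $c_p$-Lipschitz in $\xi$.

This radius does not tend to zero unless decisions are repeated exactly. It is also set by the worst-sampled part of $\mathcal X$, and no lower bound accompanies it.

### B. The Size of the Ambiguity Set

The closest statistical results concern conditional distributions. Local empirical estimators are analyzed in [6], [7]. Park, Moon and Kim [8] obtain sharp minimax rates on cubes for the Wasserstein error *averaged* over a random covariate, in the worst case over its law. An average error does not certify a decision chosen by an optimizer. Keehan, Anderson and Wiesemann [9] prove coverage of a single target distribution from independent samples of nearby distributions. For scalar regression with random design, spatially varying uniform rates are studied in [10], [11].

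We ask which radius functions give simultaneous coverage for the particular design at hand. To our knowledge, no earlier work answers this question, even up to dimension-dependent constants.

### C. Contributions

- We characterize all attainable radius functions, for every design, up to absolute constants (Theorem 1). The converse covers all estimators and ambiguity sets of all shapes.
- We bound the optimality gap by the radius at an optimal decision, and we prove matching converses (Theorems 2 and 3). For objectives that are Lipschitz in the decision, the dimension of the outcome disappears.
- We characterize the guarantees available under adaptive collection and continuous monitoring (Theorem 4).
- For convex objectives, we obtain a certified decision from at most $N+1$ convex programs (Theorem 5).

## II. Overview: Attainable and Admissible Radii

Given ambiguity sets $\mathcal P(x)$, the robust problem is
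$$
\hat J_N=\min_{x\in\mathcal X}\ \sup_{P\in\mathcal P(x)}\mathbb E_P[h(x,\xi)]. \tag{DD-DRO}
$$
Let $\hat x_N$ be a minimizer and put $J_N=J(\hat x_N)$. As in [1], we suppose that minimizers exist. An approximate minimizer adds only its tolerance to the bounds.

Let $\Delta>0$ be the diameter of the outcome space $\Xi$, and let $d_W$ be the $1$-Wasserstein distance. We measure distances between decisions in Wasserstein units:
$$
\varrho(x,y)=c_2\,d_{\mathcal X}(x,y),\quad B(x,r)=\{y:\varrho(x,y)\le r\},\quad N(x,r)=\#\{n\le N:x_n\in B(x,r)\}.
$$
Besides $\Delta$, the outcome space enters only through
$$
\varepsilon(m)=\sup_P\mathbb E\,d_W(\bar P_m,P),\qquad \varepsilon(0)=\Delta,
$$
where $\bar P_m$ is the empirical distribution of $m$ independent draws from $P$.

Throughout, $0<\beta\le1/4$. A *profile* is any function $r:\mathcal X\to(0,\infty)$. It may depend on the design.

**Definition 1 (Attainable Profile).** A profile $r$ is *attainable* if some estimator $\hat P$, possibly randomized, satisfies
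$$
\mathbb P\big(d_W(\hat P(x),Q(x))\le r(x)\ \ \forall x\in\mathcal X\big)\ge1-\beta
$$
for every $c_2$-Lipschitz $Q$.

Suppose that sets $\mathcal P(x)$ of any shape contain $Q(x)$ and have diameter at most $r(x)$, simultaneously with probability $1-\beta$. Selecting a point from each set shows that $r$ is attainable. Our lower bounds therefore apply to such sets too.

**Definition 2 (Admissible Profile).** An *$r$-packing* is a finite set $S\subseteq\{x:r(x)<\Delta\}$ with $\varrho(z,z')>r(z)+r(z')$ for distinct $z,z'\in S$. A profile $r$ is *admissible* if
$$
\varepsilon\big(N(x,r(x))\big)\le r(x)\qquad\text{for every }x\in\mathcal X, \tag{A}
$$
$$
\sum_{z\in S}\exp\Big(-\frac{N(z,r(z))\,r(z)^2}{\Delta^2}\Big)\le\beta\qquad\text{for every $r$-packing }S. \tag{B}
$$

Condition (A) asks that each ball hold enough records to learn a distribution. Condition (B) asks that separated balls share one budget for errors. Both conditions persist when $r$ is increased. Our main theorem states that
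$$
r\text{ admissible}\ \Longrightarrow\ 7r\text{ attainable},\qquad r\text{ attainable}\ \Longrightarrow\ 16r\text{ admissible}.
$$

## III. Pooling-Based DD-DRO with Wasserstein Metric

Write $Pf=\int f\,dP$. For a signed measure $V$ of total mass zero, let $\|V\|$ be the supremum of $Vf$ over $1$-Lipschitz functions $f$. Kantorovich–Rubinstein duality says that $d_W(P,P')=\|P-P'\|$ [12].

The function $\varepsilon$ is positive and at most $\Delta$. It is nonincreasing, because $\bar P_{m+1}$ is the average of its leave-one-out empirical distributions. It tends to zero, as one sees by partitioning the compact space $\Xi$ into finitely many small cells. On $[0,1]^k$, its order is $m^{-1/2}$ for $k=1$, $\sqrt{\log(m+1)/m}$ for $k=2$, and $m^{-1/k}$ for $k\ge3$ [13]–[15].

We replace interpolation by pooling over balls.

**Definition 3 (Anchors and Ambiguity Sets).** An *anchor* is a triple $(z_j,r_j,m_j)$ with $z_j\in\mathcal X$, $r_j>0$ and an integer $m_j\ge1$. We use families of anchors fixed before the outcomes are seen, with only finitely many $m_j$ below any given bound. A family is *calibrated* if
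$$
\varepsilon(m_j)\le r_j\ \text{ for all }j,\qquad \sum_j\exp(-m_jr_j^2/\Delta^2)\le\beta.
$$
Anchor $j$ is *active* if $N(z_j,r_j)\ge m_j$. In that case, let $\mu_j$ be the empirical distribution of the first $m_j$ outcomes whose decisions lie in $B(z_j,r_j)$, and put
$$
R_j(x)=4r_j+\varrho(x,z_j).
$$
An extra index $0$ is always active, with $\mu_0$ any point mass and $R_0\equiv\Delta$. Let $j(x)$ be an active index minimizing $R_j(x)$, and define
$$
\hat P_N(x)=\mu_{j(x)},\qquad R(x)=R_{j(x)}(x),\qquad \mathcal P(x)=\{P:d_W(P,\hat P_N(x))\le R(x)\}.
$$

Given a profile $r$ satisfying (B), we choose anchors as in Vitali's covering lemma. Start with the set $\{x:r(x)<\Delta\}$ and repeat two steps:

1. Pick a remaining point $z_j$ at which $r$ is at most $6/5$ times its infimum over the remaining points.
2. Delete every $x$ with $\varrho(x,z_j)\le r(x)+r(z_j)$.

Condition (B) for singletons gives $N(x,r(x))\ge1$ and $r(x)\ge\Delta/\sqrt N$ on the starting set. By compactness the procedure stops, and its output is an $r$-packing.

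Put $r_j=r(z_j)$ and $m_j=N(z_j,r_j)$. We call these the *greedy anchors* of $r$. For each $x$ with $r(x)<\Delta$, the anchor that deleted $x$ satisfies
$$
r_j\le\tfrac65r(x),\qquad \varrho(x,z_j)\le\tfrac{11}5r(x). \tag{2}
$$

## IV. Theoretical Guarantees

### A. Assumptions

We keep the assumptions of [1], but do not require Euclidean spaces.

**Assumption 1.** The spaces $(\mathcal X,d_{\mathcal X})$ and $(\Xi,d)$ are compact metric spaces. The objective $h$ is bounded, and each $h(x,\cdot)$ is $c_p$-Lipschitz, with $c_p>0$.

**Assumption 2.** For a known $c_2>0$, the map $Q$ belongs to
$$
\mathcal Q=\{Q:\ d_W(Q(x),Q(y))\le\varrho(x,y)\ \ \forall x,y\}.
$$

Hölder continuity is included, since $d_{\mathcal X}^\alpha$ is a metric for $0<\alpha\le1$.

Unless stated otherwise, the design is fixed and the outcomes are independent. An exogenous random design is handled by conditioning on it. Lemma 1 and Theorem 4 allow any *policy*: $x_n$ may depend on the past and on auxiliary randomness, and $\xi_n$ has conditional law $Q(x_n)$.

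We use two concentration inequalities [16]. Suppose that a function of independent variables changes by at most $b_i$ when its $i$th argument changes. McDiarmid's inequality bounds the probability of a deviation of $u$ from the mean, in a given direction, by $\exp(-2u^2/\sum_i b_i^2)$. The Azuma–Hoeffding inequality gives the same bound for a sum of martingale differences that are conditionally confined to intervals of lengths $b_i$.

### B. Coverage at the Optimal Radius

**Theorem 1 (Characterization of Attainable Radii).** Under Assumptions 1 and 2, the following hold for every design.

(a) If $r$ is admissible, its greedy anchors give $R\le7r$ and
$$
\mathbb P\big(Q(x)\in\mathcal P(x)\ \ \forall x\in\mathcal X\big)\ge1-\beta .
$$

(b) If $r$ is attainable, then $16r$ is admissible.

In particular, the infimum $r^\star$ of the attainable constant radii and the infimum $r^\sharp$ of the admissible ones satisfy $r^\sharp/16\le r^\star\le7r^\sharp$.

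The proof uses two lemmas. The first couples the pooled outcomes to an i.i.d. sample. For independent outcomes this device appears in [9]. We apply it one step at a time, in the manner of Marton [17].

**Lemma 1.** For a calibrated family and any policy, with probability at least $1-\beta$,
$$
d_W(\mu_j,Q(x))\le R_j(x)\qquad\text{for all }N,\text{ all active }j,\text{ and all }x.
$$

*Proof.* Fix an anchor $(z,r,m)$. Let $\eta_i$ be the $i$th outcome whose decision lies in $B(z,r)$. If there is no such outcome, let $\eta_i$ be a fresh draw from $Q(z)$.

Each decision is chosen before its outcome. Hence the law of $\eta_i$ given $\eta_1,\dots,\eta_{i-1}$ is a mixture of laws $Q(y)$ with $y\in B(z,r)$. By convexity of the norm, it lies within $r$ of $Q(z)$.

Generate pairs $(\eta_i,\eta_i')$ successively from an optimal coupling of this conditional law with $Q(z)$. Optimal couplings can be chosen measurably [12, Cor. 5.22]. The $\eta_i'$ are then i.i.d. with law $Q(z)$, and $d(\eta_i,\eta_i')\in[0,\Delta]$ has conditional mean at most $r$. For the empirical distributions $\mu,\mu'$ of the two sequences,
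$$
d_W(\mu,Q(z))\le\frac1m\sum_{i\le m}d(\eta_i,\eta_i')+d_W(\mu',Q(z)).
$$

Put $u=\exp(-mr^2/\Delta^2)\le\beta$. By Azuma–Hoeffding, the first term exceeds $2r$ with probability at most $u^2$. By McDiarmid, the second exceeds $\varepsilon(m)+r\le2r$ with probability at most $u^2$. Thus $d_W(\mu,Q(z))\le4r$ except with probability $2u^2\le u$.

A union bound over the anchors and Assumption 2 finish the proof. The claim for $j=0$ is trivial. ∎

The second lemma is a form of the standard second-moment testing argument [18]. Fix $s_\pm\in\Xi$ with $d(s_+,s_-)=\Delta$, and let
$$
\pi_t=(\tfrac12+t)\delta_{s_+}+(\tfrac12-t)\delta_{s_-},
$$
so that $d_W(\pi_t,\pi_{t'})=\Delta|t-t'|$. For $0<b\le\Delta/2$, the maps
$$
Q^0(y)=\pi_0,\qquad Q^{z,b}(y)=\pi_{(b-\varrho(y,z))_+/\Delta}
$$
belong to $\mathcal Q$. Denote the corresponding laws of the data by $\mathbb P^0$ and $\mathbb P^{z,b}$. Put $\beta'=\beta/(1-\beta)^2$. Since $\beta\le1/4$, we have $\beta'\le4/9$ and $\beta'^2\le\beta$.

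**Lemma 2.** Let the decisions be deterministic. Let $A_i$ be disjoint events with $\mathbb P^0(\bigcup_iA_i)\le\beta$ and $\mathbb P^{z_i,b_i}(A_i)\ge1-\beta$. Suppose that $A_i$ depends only on auxiliary randomness and on a fixed finite set of records, at most $K_i$ of whose decisions lie in $B(z_i,b_i)$. Then
$$
\sum_i\exp(-4K_ib_i^2/\Delta^2)\le\beta'.
$$

*Proof.* The likelihood ratio of $\pi_t$ to $\pi_0$ has second moment $1+4t^2$ under $\pi_0$. By independence and Cauchy–Schwarz,
$$
(1-\beta)^2\le\mathbb P^0(A_i)\exp(4K_ib_i^2/\Delta^2).
$$
Rearrange and sum over $i$. ∎

*Proof of Theorem 1.* (a) The greedy anchors are calibrated by (A) and (B), so Lemma 1 gives coverage. If $r(x)<\Delta$, then (2) gives $R(x)\le(\frac{24}5+\frac{11}5)r(x)=7r(x)$. Otherwise $R(x)\le\Delta\le r(x)$.

(b) Let $\hat P$ attain $r$.

*Condition (B).* Let $S$ be a $16r$-packing. For $z\in S$, let $A_z$ be the event that $z$ is the only point $z'\in S$ with $d_W(\hat P(z'),\pi_0)>r(z')$.

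These events are disjoint. Under $Q^0$, each implies that the estimator fails. Under $Q^{z,3r(z)}$, success implies $A_z$. Lemma 2 gives
$$
\sum_{z\in S}\exp\big(-36\,N(z,3r(z))\,r(z)^2/\Delta^2\big)\le\beta'. \tag{3}
$$
Each term in (B) for the profile $16r$ is at most the square of the corresponding term in (3). Their sum is therefore at most $\beta'^2\le\beta$.

Since $\log(9/4)/36>1/45$, the singleton case of (3) also gives
$$
N(x,3r(x))\,r(x)^2/\Delta^2\ge1/45\qquad\text{whenever }16r(x)<\Delta. \tag{4}
$$

*Condition (A).* We take the unknown distribution to be itself a random empirical distribution. Priors with random finite support are used for a different problem in [19].

Fix $x$, and write $r=r(x)$ and $K=N(x,16r)$. We may assume $16r<\Delta$. Suppose, for a contradiction, that $\varepsilon(K)>12r$.

Let $m\ge K$ be the largest integer with $\varepsilon(m)>12r$, and choose $P$ with $\mathbb E\|\bar P_m-P\|>12r$. By maximality and (4),
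$$
\varepsilon(2m)\le12r,\qquad \exp(-64mr^2/\Delta^2)\le\exp(-64/45)<\tfrac14. \tag{5}
$$
Draw $s_1,\dots,s_{2m}$ independently from $P$, and let $P^s$ be their empirical distribution. Define
$$
Q^s(y)=P+\lambda(y)(P^s-P),\qquad \lambda(y)=\Big(1-\frac{\varrho(x,y)}{16r}\Big)_+ .
$$
This map belongs to $\mathcal Q$ whenever $\|P^s-P\|\le16r$. By McDiarmid and (5), that happens with probability at least $3/4$. When the data are generated from $Q^s$, we therefore have
$$
p:=\mathbb P\big(\|\hat P(x)-P^s\|\le r\big)\ge\tfrac34(1-\beta)\ge\tfrac9{16}.
$$

To bound $p$ from above, generate the outcome at $x_n$ as follows. With probability $\lambda(x_n)$, output $s_i$ for a uniformly chosen index $i$. Otherwise, output a fresh draw from $P$. At most $K\le m$ indices are used. Extend them, independently of $s$, to a set $I$ of exactly $m$ indices.

Condition on these choices, on $(s_i)_{i\in I}$, on the data, and on the estimator's randomness. The remaining $m$ atoms are still i.i.d. with law $P$. Draw them twice, independently, and let $\bar P_m,\bar P_m'$ be the two empirical distributions.

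The two resulting versions of $P^s$ differ by $(\bar P_m-\bar P_m')/2$. If $\hat P(x)$ is within $r$ of both, then $\|\bar P_m-\bar P_m'\|\le4r$. Conditional independence and Jensen's inequality give
$$
p^2\le\mathbb P\big(\|\bar P_m-\bar P_m'\|\le4r\big).
$$
By Jensen's inequality again, $\mathbb E\|\bar P_m-\bar P_m'\|\ge\mathbb E\|\bar P_m-P\|>12r$. Each of the $2m$ variables changes this norm by at most $\Delta/m$. McDiarmid and (5) give $p^2<1/4$, which contradicts $p\ge9/16$. Hence $\varepsilon(K)\le12r\le16r$. ∎

Theorem 1 yields an explicit radius. Let $\varrho_m(x)$ be the $\varrho$-distance from $x$ to its $m$th nearest logged decision, counted with multiplicity. Define
$$
r_+(x)=\Delta\wedge\min_{1\le m\le N}\max\Big\{\varrho_m(x),\ \varepsilon(m),\ \Delta\sqrt{\tfrac1m\log\tfrac{N}{m\beta}}\Big\}.
$$
Define $r_-$ in the same way, with $\log(1/\beta)$ as the logarithm. The term $\log(N/m)$ is analogous to the multiscale calibration of [20].

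**Corollary 1.** The profile $r_+$ is admissible, and every attainable profile is at least $r_-/16$ at every point. If $\Xi=[0,1]^k$ with the sup norm and $k\ge3$, then $r_+(x)\le C_kr_-(x)$ wherever $r_-(x)^{k-2}\log N\le1$.

*Proof.* Suppose that $r_+(x)<\Delta$, with the minimum attained at $m$. Then $N(x,r_+(x))\ge m$, so (A) holds. The term of $x$ in (B) is at most $\beta m/N\le\beta N(x,r_+(x))/N$. The balls of a packing are disjoint, so these terms sum to at most $\beta$.

Let $r$ be attainable with $16r(x)<\Delta$. Take $m=N(x,16r(x))$. Conditions (A) and (B) for $16r$, the latter with $S=\{x\}$, give $r_-(x)\le16r(x)$. The case $16r(x)\ge\Delta$ is trivial.

For the last claim, we may assume that $r_-(x)<\Delta$, with the minimum attained at $m$. Then $m^{-1/k}\le C\varepsilon(m)\le Cr_-(x)$, where $C$ depends only on $k$. Hence $(\log N)/m\le C^kr_-(x)^2$. ∎

For $k\ge3$, one radius function is thus optimal up to a constant at all reasonably sampled decisions at once.

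**Remark 1.** Pooling is necessary. If a decision is logged once, an interpolating nominal distribution is a point mass there, and under $Q^0$ its error is exactly $\Delta/2$. Also, the exponent $1/k$ in (1) is the one for $k\ge3$. On $[0,1]^k$ with $k\le2$, a single decision and large $N$, that radius falls below the necessary value $\varepsilon(N)/16$. Theorem 1 covers every $k$.

### C. Out-of-Sample and Optimality Guarantee

A rule that outputs $(\hat x_N,\hat J_N)$ *certifies* a profile $g$ for $h$ if, for every $Q\in\mathcal Q$, with probability at least $1-\beta$,
$$
J_N\le\hat J_N\le\inf_{x\in\mathcal X}\{J(x)+c_p\,g(x)\}. \tag{6}
$$
On this event, both $J_N-J^\star$ and $\hat J_N-J_N$ are at most $c_pg(x^\star)$ for every optimal $x^\star$. The guarantee of [1] corresponds to the constant $g=2r_N$.

Comparing only with the optimal decision is the pessimism principle of offline learning [21]. Part (b) below uses discretization as in Lipschitz bandits [22]. For guarantees that avoid the outcome dimension in ordinary DRO, see [23].

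**Theorem 2 (Out-of-Sample Performance).** Let Assumptions 1 and 2 hold.

(a) If $r$ is admissible, then (DD-DRO) with the greedy anchors certifies $14r$.

(b) Suppose that $|h(x,s)-h(y,s)|\le\kappa c_p\varrho(x,y)$ for all $x,y,s$. If $r$ satisfies (B) alone, then $(7+3\kappa)r$ can be certified.

*Proof.* (a) On the coverage event, $\mathcal P(x)$ contains $Q(x)$ and has diameter at most $2R(x)$. Hence
$$
J(x)\le\sup_{P\in\mathcal P(x)}Ph(x,\cdot)\le J(x)+2c_pR(x)\qquad\text{for all }x.
$$
Minimize over $x$ and use $R\le7r$.

(b) Give each greedy anchor $z_j$ the score $\mu_jh(z_j,\cdot)+2c_pr_j$. In addition, give every $x\in\mathcal X$ the score $\max_sh(x,s)$. Output the smallest score and its decision.

The quantity $\mu_jh(z_j,\cdot)$ averages $m_j$ independent variables. Their ranges have length at most $c_p\Delta$, and their means are within $c_pr_j$ of $J(z_j)$. It is therefore within $2c_pr_j$ of $J(z_j)$, except with probability
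$$
2\exp(-2m_jr_j^2/\Delta^2)\le\exp(-m_jr_j^2/\Delta^2).
$$
By (B), all these bounds hold together with probability at least $1-\beta$. Every score then bounds the true cost of its decision from above.

The function $J$ is $(1+\kappa)c_p$-Lipschitz for $\varrho$. If $r(x)<\Delta$, the anchor in (2) gives
$$
\hat J_N\le J(z_j)+4c_pr_j\le J(x)+\big(\tfrac{11}5(1+\kappa)+\tfrac{24}5\big)c_pr(x).
$$
Otherwise, $\hat J_N\le\max_sh(x,s)\le J(x)+c_pr(x)$. ∎

**Theorem 3 (Optimality of the Guarantees).** Fix any design.

(a) There is an objective satisfying Assumption 1, and not depending on $x$, such that $16g$ satisfies (B) for every profile $g$ that can be certified for it.

(b) Suppose that $\mathcal X$ has no isolated points and $g$ is continuous. If $g$ can be certified for every continuous $h$ satisfying Assumption 1, by a rule that may depend on $h$, then $192g$ is admissible.

*Proof of (a).* Take $h(x,s)=c_p(d(s,s_+)-\Delta/2)$. Its mean under $\pi_t$ is $-c_p\Delta t$. For $z$ in a $16g$-packing, let
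$$
A_z=\{\hat J_N<0,\ \hat x_N\in B(z,3g(z))\}.
$$
These events are disjoint. Under $Q^0$ we have $J\equiv0$, so each of them violates (6). Under $Q^{z,3g(z)}$, (6) gives $J(\hat x_N)\le\hat J_N\le-2c_pg(z)$, which implies $A_z$.

Lemma 2 gives (3) with $g$ in place of $r$. As before, (B) for $16g$ and (4) for $g$ follow. ∎

Part (b) is proved in Appendix A. Up to constants, conditions (A) and (B) together are thus exactly what the objective class of [1] requires. For bounded $\kappa$, condition (B) alone is exactly what is required.

### D. Adaptively Collected Data

Logged decisions often respond to earlier outcomes, and the log may be inspected as it grows. A profile tuned to the realized design is then no longer fixed in advance. We instead specify how many nearby records should suffice for each accuracy.

Let $a_\ell=4^{-\ell}\Delta$ for $\ell\ge2$. A *schedule* is a sequence of functions $m_\ell:\mathcal X\to\{1,2,\dots,\infty\}$. A sequence of estimators *meets the schedule with factor $C$* if, for every policy and every $Q\in\mathcal Q$, with probability at least $1-\beta$,
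$$
d_W(\hat P_N(x),Q(x))\le Ca_\ell\qquad\text{for all }N,x,\ell\text{ with }N(x,a_\ell)\ge m_\ell(x).
$$
Call a set *$\ell$-separated* if its points are more than $4a_\ell$ apart in $\varrho$. Consider the conditions
$$
\varepsilon(m_\ell(x))\le16a_\ell\qquad\text{whenever }m_\ell(x)<\infty, \tag{A$'$}
$$
$$
\sum_{\ell\ge2}\sum_{z\in S_\ell}\exp\Big(-\frac{m_\ell(z)(16a_\ell)^2}{\Delta^2}\Big)\le\beta\qquad\text{for all $\ell$-separated sets }S_\ell. \tag{B$'$}
$$

**Theorem 4 (Characterization for Adaptive Data).** If (A′) and (B′) hold, the schedule can be met with factor $68$. If it can be met with factor $1$, then (A′) and (B′) hold.

*Proof of sufficiency.* For each $\ell$, start from $\{x:m_\ell(x)<\infty\}$. Repeatedly pick a remaining point $z$ minimizing $m_\ell$, and delete $B(z,4a_\ell)$. This produces a finite $\ell$-separated set $S_\ell$.

The anchors $(z,16a_\ell,m_\ell(z))$, for $z\in S_\ell$ and $\ell\ge2$, are calibrated. Only finitely many have $m_\ell(z)\le N$, since this forces $16a_\ell\ge\varepsilon(N)>0$.

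Suppose that $N(x,a_\ell)\ge m_\ell(x)$, and let $z$ be the point that deleted $x$. Then $m_\ell(z)\le m_\ell(x)$ and $B(x,a_\ell)\subseteq B(z,16a_\ell)$. This anchor is therefore active, and $R(x)\le64a_\ell+4a_\ell$. Lemma 1 completes the proof. ∎

Necessity is proved in Appendix B. By the proof of Theorem 2(a), these ambiguity sets also give (6) with $g=2R$ at all times simultaneously.

In (B), only disjoint balls share the error budget. In (B′), nested balls of different scales must share it too. For example, suppose that $m_\ell$ does not depend on $x$, and let $M_\ell$ be the largest size of an $\ell$-separated set. Then (B′) holds if
$$
m_\ell\ge16^{\ell-2}\log(M_\ell\ell^2/\beta)\quad\text{for all }\ell,
$$
and it forces $m_\ell\ge16^{\ell-2}\log(M_\ell\ell/\beta)$ for infinitely many $\ell$. For a single decision, this is the iterated-logarithm cost known from sequential testing [24].

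### E. Tractability

The nominal distributions have finite support, so the reformulation in [1, Theorem 3] applies with $R(x)$ in place of $r_N$. There is also a convex alternative, which has the form of the performative confidence bounds of [25].

**Theorem 5 (Convex Decomposition).** Let Assumptions 1 and 2 hold. Run the greedy selection for $r_+$ on the logged decisions only. For each resulting index, including $j=0$, put
$$
U_j(x)=\mu_jh(x,\cdot)+c_pR_j(x).
$$
Minimizing $U_j(x)$ over $(j,x)$ certifies $30r_+$. If $\mathcal X$ is convex, $d_{\mathcal X}$ comes from a norm, and each $h(\cdot,s)$ is convex, this requires at most $N+1$ convex programs.

*Proof.* The selected points form an $r_+$-packing, so the anchors are calibrated. As in Theorem 1(a), $R\le7r_+$ at the logged decisions.

Both $R$ and $r_+$ are $1$-Lipschitz for $\varrho$. Every $x$ with $r_+(x)<\Delta$ has a logged decision within distance $r_+(x)$. Hence $R\le15r_+$ everywhere.

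On the event of Lemma 1, $J\le U_j\le J+2c_pR_j$ for all $j$, which gives (6). Under the additional hypotheses, each $U_j$ is convex. ∎

The selection needs only the pairwise distances between logged decisions and the values of $\varepsilon$. Any upper bound on $\varepsilon$ may be used in the definition of $r_+$ here.

## V. Case Study: Dynamic Pricing

Consider the pricing model of [1] with $T\ge3$ periods. Normalize it so that $\mathcal X=\Xi=[0,1]^T$ with sup norms and $h(x,\xi)=-x^{\mathsf T}\xi/T$, and take $c_2=1$. Then $\Delta=c_p=\kappa=1$. We fix $\beta$, and implied constants below do not depend on $N$.

Suppose that, for some price $x^\circ$ and some $\gamma\ge0$,
$$
N(x,r)\asymp Nr^T(\|x-x^\circ\|_\infty+r)^\gamma\qquad\text{for }N^{-1/(T+\gamma)}\lesssim r\le1.
$$
A regular grid has $\gamma=0$. A positive $\gamma$ describes a firm that rarely tried prices near $x^\circ$.

For a constant radius $r$, condition (A) reads $Nr^{T+\gamma}\gtrsim r^{-T}$. Condition (B) has two cases.

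- If $\gamma=0$, the largest packings have order $r^{-T}$ points. So (B) reads $Nr^{T+2}\gtrsim\log(1/r)$.
- If $\gamma>0$, a packing has $O(i^T)$ points within $ir$ of $x^\circ$. The sum in (B) is then at most $C\sum_{i\ge1}i^T\exp(-cNr^{T+\gamma+2}i^\gamma)$. So (B) holds once $Nr^{T+\gamma+2}$ exceeds a large constant. The singleton $\{x^\circ\}$ shows that this order is necessary.

Theorems 1 and 2(b) give the following orders.

| Design | Optimal constant radius $r^\star$ | Certified revenue gap |
|---|---|---|
| $\gamma=0$ | $N^{-1/(2T)}$ | $(\log N/N)^{1/(T+2)}$ |
| $\gamma>0$ | $N^{-1/(2T+\gamma)}$ | $N^{-1/(T+\gamma+2)}$ |

By Theorem 3(a), the last column is the best constant gap for the class of objectives with $\kappa\le1$. We do not claim a lower bound for the revenue objective in particular.

To compare with (1), consider any design with $M$ distinct prices. A volume argument gives $r_{\mathcal D}\gtrsim M^{-1/T}$, and Jensen's inequality gives $b\ge(M/N)\log(c_3M/\beta)$. Minimizing over $M$ shows that the radius and the gap bound of [1] are at least of order $(\log N/N)^{1/(2T)}$ on every design. On a grid without repeated prices, they do not tend to zero.

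## VI. Conclusion

Two counting conditions determine, up to absolute constants, which ambiguity radii an offline dataset supports and which optimality gaps it can certify. Their multiscale versions determine the accuracy available from adaptively collected data. The lower bounds are worst-case over the Lipschitz class, and the constructions require a known bound $c_2$. We have not optimized the numerical constants.

## Appendix

### A. Proof of Theorem 3(b)

Scale $h$ so that $c_p=1$. Part (a) gives (B), so it remains to prove (A).

Fix $x$, and write $r=g(x)$ and $K=N(x,192r)$. Suppose that $\varepsilon(K)>192r$. Then $192r<\Delta$, and (4) for $g$ gives $Kr^2/\Delta^2\ge1/45$. We construct an objective for which $g$ cannot be certified.

*The distributions.* Let $\sigma_i$ be independent uniform signs, and put
$$
\psi=\max\ \mathbb E\Big\|\sum_{i\le K}\sigma_iv_i\Big\|,
$$
where the maximum is over measures $v_i=\delta_{s_i}-\delta_{s_i'}$ with $s_i,s_i'\in\Xi$. It is attained by compactness. Since $v_i=0$ is allowed, $\psi$ also bounds such sums with fewer than $K$ terms. Symmetrization with an independent second sample gives $\psi\ge K\varepsilon(K)$.

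Repeat each pair of a maximizer eight times, obtaining $v_1,\dots,v_m$ with $m=8K$. A sum of eight signs is symmetric and has mean absolute value $35/16>2$. Applying Jensen's inequality to the absolute values of the $K$ block sums gives
$$
\psi':=\mathbb E\Big\|\sum_{i\le m}\sigma_iv_i\Big\|\ge2\psi>384Kr.
$$
Set $\theta=24r/\psi'$, so that $\theta<1/(2m)$. Define
$$
P=\frac1{2m}\sum_{i\le m}(\delta_{s_i}+\delta_{s_i'}),\qquad V_\sigma=\theta\sum_{i\le m}\sigma_iv_i,\qquad Q_\sigma(y)=P+\lambda(y)V_\sigma,
$$
where $\lambda(y)=\min\{1,(2-\varrho(x,y)/(27r))_+\}$. Each $Q_\sigma(y)$ is a probability measure. We have $\mathbb E\|V_\sigma\|=24r$, and $Q_\sigma\in\mathcal Q$ whenever $\|V_\sigma\|\le27r$.

*The objective.* For each $\sigma\in\{\pm1\}^m$, choose a $1$-Lipschitz $f_\sigma$ with $V_\sigma f_\sigma=\|V_\sigma\|$ and $Pf_\sigma=0$.

Since $x$ is not isolated and $g$ is continuous, there are distinct points $y_\sigma$ with $\varrho(x,y_\sigma)<27r$ and $g(y_\sigma)\le2r$. Choose continuous functions $\phi_\sigma:\mathcal X\to[0,1]$ with disjoint supports in $B(x,27r)$ and $\phi_\sigma(y_\sigma)=1$. Let
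$$
h(y,s)=-\sum_\sigma\phi_\sigma(y)f_\sigma(s).
$$
This objective is continuous and $1$-Lipschitz in $s$. Under $Q_\sigma$, we have $J(y)=V_\sigma h(y,\cdot)$ for every $y$, and $J(y_\sigma)=-\|V_\sigma\|$. With $\hat f=-h(\hat x_N,\cdot)$, (6) therefore implies
$$
V_\sigma\hat f\ge\|V_\sigma\|-2r. \tag{7}
$$

*Failure of every rule.* Draw $\sigma$ uniformly. To sample at a decision $y\in B(x,54r)$, choose $i\le m$ uniformly. Output $s_i$ with probability $\frac12+m\theta\lambda(y)\sigma_i$, and output $s_i'$ otherwise. Outcomes at all other decisions have law $P$.

The set $I$ of chosen indices is independent of $\sigma$, and $|I|\le K$. Split $V_\sigma=V_I+V_{I^c}$ according to the indices. Then
$$
V_\sigma\hat f\le\|V_I\|+V_{I^c}\hat f .
$$
Given $I$, the first term has mean at most $\theta\psi\le12r$. Given $I$, the signs in $I$, the data and the rule's randomness, the other signs remain independent and uniform. The second term thus has conditional mean zero.

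Under the respective conditionings, one sign changes each of $\|V_\sigma\|$, $\|V_I\|$ and $V_{I^c}\hat f$ by at most $2\theta\Delta\le\Delta/m$. By McDiarmid, a deviation of $3r$ in a given direction has probability at most
$$
\exp(-18mr^2/\Delta^2)\le\exp(-16/5)<1/20.
$$
Combining four such bounds shows that, with probability at least $4/5$,
$$
21r\le\|V_\sigma\|\le27r\qquad\text{and}\qquad V_\sigma\hat f\le18r.
$$
On this event $Q_\sigma\in\mathcal Q$ and (7) fails. For a rule that certifies $g$, this can happen with probability at most $\beta\le1/4$, a contradiction. ∎

### B. Proof of Necessity in Theorem 4

For (A′), take the design consisting of $m_\ell(x)$ copies of $x$. The profile equal to $a_\ell$ at $x$ and to $\Delta$ elsewhere is attainable, so Theorem 1(b) applies.

For (B′), it suffices to consider a finite set $F$ of pairs $(z,\ell)$ with $z\in S_\ell$ and $m_\ell(z)<\infty$. Put $w(z,\ell)=16^{-\ell}m_\ell(z)$. We must show that $\sum_F\exp(-256w)\le\beta$.

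*Comparable weights.* Suppose first that all values of $w$ on $F$ are within a factor $2$ of each other. Visit the pairs in order of increasing $\ell$, playing $z$ exactly $m_\ell(z)$ times on the visit to $(z,\ell)$.

Say that this visit raises an *alarm* if $d_W(\hat P_N(z),\pi_0)>2a_\ell$ at its end. Let $A_{z,\ell}$ be the event that it raises the first alarm. These events are disjoint. Under $Q^0$, any alarm means that the estimator has failed.

Now let $Q=Q^{z,4a_\ell}$, and suppose that the estimator succeeds. At an earlier visit $(z',\ell')$, the distance $d_W(Q(z'),\pi_0)$ is zero if $\ell'=\ell$. It is at most $4a_\ell\le a_{\ell'}$ if $\ell'<\ell$. So no earlier visit raises an alarm. At the visit to $(z,\ell)$, the estimate is at least $3a_\ell$ from $\pi_0$. Hence $A_{z,\ell}$ occurs.

The ball $B(z,4a_\ell)$ contains no other point of $S_\ell$. It contains at most one point of each $S_{\ell'}$ with $\ell'<\ell$, because its diameter is at most $2a_{\ell'}$. By the end of the visit, the number of decisions in this ball is therefore at most
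$$
m_\ell(z)\Big(1+2\sum_{i\ge1}16^{-i}\Big)=\tfrac{17}{15}m_\ell(z).
$$
Since $64\cdot17/15<73$, Lemma 2 gives
$$
\sum_F\exp(-73w)\le\beta'. \tag{8}
$$

*General weights.* Let $w_0=\min_Fw$. For $i\ge0$, let $F_i$ consist of the pairs with $2^iw_0\le w<2^{i+1}w_0$. Inequality (8) holds on each $F_i$, and in particular $\exp(-73w_0)\le\beta'$. On $F_i$ we therefore have
$$
\exp(-256w)\le\beta'^{\,2^{i+1}}\exp(-73w).
$$
Summing, and using $\beta'\le4/9$, we obtain
$$
\sum_F\exp(-256w)\le\beta'\sum_{i\ge0}\beta'^{\,2^{i+1}}\le\frac{\beta'^3}{1-\beta'^2}\le\beta'^2\le\beta. \qquad ∎
$$
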